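# Sharp Limits on Reordering Agents to Tighten Committee Value-Loss Certificates at Fixed Interaction Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The value-loss certificate $C_2$ for agreement-gated committees splits each joint action into one increment per agent, along a fixed agent order, and discards the negative increments. We study how much of the resulting overcharge can be removed by a list of $r$ orders chosen before the game is known. The $n$ agents act independently given the state and fail with probability at most $g$. The reference action values are sums of terms involving at most $d$ agents, with $d\ge2$ fixed, and overcharge is measured relative to their summed range.

With one order, the worst-case overcharge is $\Theta(g+g^d\log^{d-1}n)$. Thus $C_2$ can exceed the return range by an unbounded factor when the true loss is zero. Selecting from an optimal list of $r\le\log^{d-1}n$ orders divides the second term by $\Theta(\sqrt r)$. Our main result is that long lists make very slow progress. For $r\ge\lceil\log_2 n\rceil^d$, when increments may be averaged over the list before clipping, the optimal overcharge is

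$$\Theta\Big(g+g^{2q+1}\Big(\frac{\log n}{\log 2r}\Big)^{q}\Big),\qquad q=\Big\lfloor\frac{d-1}2\Big\rfloor .$$

For fixed $g$, two averaged orders keep the overcharge bounded in pairwise games, whereas three-agent interactions require $n^{\Omega(1)}$ orders. The lower bound holds for every list, even if the averaging weights are tuned to the game.

## 1 Introduction

A test-time committee controller departs from its reference policy whenever an agent's endorsement test fails. The paper *Information-Tight Value-Loss Guarantees for Test-Time Committees in Cooperative MARL*, cited below as ITVL, bounds the resulting team loss $L$ by an additive certificate $C_2$. It reports a median ratio $C_2/L$ near $1.02$. It also observes $C_2\le R_{\max}$ on $6\times10^4$ random instances and leaves open whether this always holds (Remark 4).

The optimality statements of ITVL are relative to a profile of occupancies and coordinate swings. That profile depends on the order in which agents are processed. When agents act independently, changing the order leaves the controller intact and produces another valid certificate.

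**Problem.** Suppose an audit may use $r$ agent orders, fixed in advance. How much can it improve $C_2$ in the worst case, and which orders should it use?

**Why the order matters.** The signed increments have the same sum in every order. However, one order may charge an agent for a loss that a later agent repairs, and clipping then discards the repair. Another order may never record that loss.

**Two uses of a list.** An audit can *select* the smallest certificate on its list. It can also *pool* the list by averaging each agent's signed increments before clipping. Both methods retain validity and per-agent attribution. Table 1 gives the rates, with $m=\lceil\log_2n\rceil$, $\lambda=m/\log_2(2r)$ and $q=\lfloor(d-1)/2\rfloor$.

| List size | Method | Optimal worst-case overcharge |
|---|---|---|
| $r=1$ | the certificate of ITVL | $g+g^dm^{d-1}$ |
| $r\le m^{d-1}$ | selection | $g+g^dm^{d-1}/\sqrt r$ |
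| $r\ge m^d$ | pooling; also selection if $d$ is odd | $g+g^{2q+1}\lambda^q$ |

Table 1: Rates for independently acting agents at fixed interaction order $d\ge2$, up to constants depending only on $d$.

**Contributions.** First, we show with three agents that $C_2$ can exceed $R_{\max}$ (Proposition 1). Second, we prove a lower bound against every list and match it with scrambled tree orders for $r\ge m^d$ (Theorem 1). Third, we determine the selection rate for short lists (Theorem 2). The main technical step is Lemma 4. At the price of two polynomial degrees, it gains a factor of order $\log n/\log 2r$ along $r$ arbitrary orders at once.

## 2 Related Work

**Sequential decompositions.** The certificate of ITVL combines the performance-difference lemma (Kakade & Langford, 2002) with the agent-by-agent decomposition of Kuba et al. (2022). Interaction order two is the setting of coordination graphs (Böhmer et al., 2020).

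**A single order.** At $r=1$ and $g=1$, our question concerns triangular truncation. Its logarithmic cost, and the Hilbert matrix as a witness, are classical (Kwapień & Pełczyński, 1970). Defant & Schlüters (2017) study multilinear truncations. We claim no novelty for this endpoint. The same chain of inputs appears in ordered search (Høyer et al., 2002; Bun & Voronova, 2023; Carolan & Childs, 2026). Those works fix one order, whereas our witness must defeat every order on an arbitrary list.

**Small families of permutations.** Pooling is a permutation estimate of the Shapley value (Mitchell et al., 2022). It is exact on all games of order $d$ when the list is $d$-restricted min-wise independent, up to reversal. The closest earlier lower bound is that this exact property needs $\Omega(n^{\lfloor(d-1)/2\rfloor})$ permutations (Itoh et al., 2003; Matoušek & Stojaković, 2003, who credit Norin). An entrywise approximation to it needs only $O(\log n)$ permutations (Broder et al., 2000). We show that for $d\ge3$ polynomial size is needed merely to keep the total attribution bounded, and we find how that total grows for smaller lists.

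**Techniques we borrow.** Dimension-free gradient bounds for bounded polynomials are standard (Filmus et al., 2016). Our tree orders use digit scrambling (A. Owen, 1995). Their analysis uses a stopped, branching version of an analytic martingale (see Garling, 1988). The operator in Lemma 4 resembles the remainder in the paraproduct decomposition of Bony (1981), with frequency bands built from the list itself.

## 3 Problem Setup

We work in the clean regime of ITVL, in which endorsement executes the reference coordinate.

**Definition 1** (Instances). An instance has a finite cooperative Markov game with $n\ge2$ agents, horizon $H$ and rewards in $[0,1]$, so $R_{\max}=H$. It has a deterministic reference policy with action values $Q_t(s,a)$. At $(t,s)$, agent $k$ draws a fallback action with probability $g_k(t,s)$ and otherwise plays its reference coordinate. Different agents do this independently. The advisors of a single agent may be arbitrarily dependent.

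For $g\in(0,1]$, the class $\mathfrak M=\mathfrak M(n,d,g,H)$ contains the instances in which $g_k(t,s)\le g$ and every $Q_t(s,\cdot)$ is a sum of functions of at most $d$ coordinates. The *action range* is

$$R_{\rm act}=\sum_t\mathbb E\big[\max_aQ_t(s_t,a)-\min_aQ_t(s_t,a)\big].$$

Expectations are under the controller. If transitions do not depend on actions, then $R_{\rm act}\le R_{\max}$.

**Definition 2** (Ordered and pooled certificates). For a joint action $a$, let $a[P]$ agree with $a$ on $P$ and with the reference elsewhere. If $P$ is the set of predecessors of $k$ in an order $\sigma$, put

$$\Delta_k^\sigma=Q_t(s_t,a_t[P])-Q_t(s_t,a_t[P\cup\{k\}]).$$

For a probability distribution $w$ on orders, define

$$C_2^w=\sum_{t,k}\mathbb E\Big[\sum_\sigma w_\sigma\Delta_k^\sigma\Big]_+,\qquad \bar C^w=\sum_{t,k}\mathbb E\Big|\sum_\sigma w_\sigma\Delta_k^\sigma\Big|.$$

We write $C_2^\sigma$ and $\bar C^\sigma$ when $w$ is a point mass. Then $C_2^\sigma$ is the certificate $C_2$ of ITVL in the order $\sigma$.

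Let $L=J(\pi^{\rm ref})-J(\pi^{\rm ctrl})$. Telescoping and the performance-difference lemma give $L=\sum_{t,k}\mathbb E\Delta_k^\sigma$ for every $\sigma$. Hence

$$\bar C^w=2C_2^w-L,\qquad 0\le C_2^w-L\le\bar C^w,\qquad C_2^w\le\bar C^w.\tag{1}$$

**Definition 3** (Optimal overcharge). With $\mathcal O$ ranging over lists of at most $r$ orders, and instances with $R_{\rm act}=0$ omitted, set

$$\Gamma_r^{\rm sel}=\min_{\mathcal O}\sup_{\mathfrak M}\min_{\sigma\in\mathcal O}\frac{C_2^\sigma-L}{R_{\rm act}},\qquad \Gamma_r^{\rm pool}=\min_{\mathcal O}\sup_{\mathfrak M}\min_{w\text{ on }\mathcal O}\frac{C_2^w-L}{R_{\rm act}}.$$

A *lossless witness* is a single-state instance in $\mathfrak M$ with binary actions, all failure probabilities equal to $g$, and $L=0$. Throughout, $m,\lambda,q$ are as in Table 1, and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $d$.

## 4 Failure of a Single Order

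**Proposition 1** (The operational certificate can activate the cap). *There is a one-step pairwise game with three agents and an optimal reference such that $L=g$, one order gives $C_2=g+g^2$, and another gives $C_2=g$. At $g=2/3$ the first certificate exceeds $R_{\max}=1$.*

*Proof.* Let $x_k$ indicate that agent $k$ fails, and take the reward $1-x_1(1-x_2)-x_2x_3\in\{0,1\}$. The order $(1,2,3)$ has increments $x_1,\,-x_1x_2,\,x_2x_3$. The order $(2,1,3)$ has increments $0,\,x_1(1-x_2),\,x_2x_3$. Take expectations of the increments and of their positive parts. $\square$

## 5 List-Size Characterization

**Theorem 1** (Long lists). *Fix $d\ge2$. The following hold for all $n\ge2$, $H\ge1$ and $g\in(0,1]$.*

(a) **Barrier for every list.** *For each list of $r\ge1$ orders there is a lossless witness on which*

$$C_2^w\gtrsim\big(g+g^{2q+1}\lambda^q\big)R_{\max}$$

*for all distributions $w$ on the list.*

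(b) **Matching construction.** *If $r\ge m^d$, there is a distribution $w$ on at most $r$ orders, depending only on $n,d,r$, such that every instance in $\mathfrak M$ satisfies*

$$\bar C^w\lesssim\big(g+g^{2q+1}\lambda^q\big)R_{\rm act},\qquad \mathbb E_{\sigma\sim w}\bar C^\sigma\lesssim\big(g+g^d\lambda^{(d-1)/2}\big)R_{\rm act}.$$

(c) **Optimal rate.** *If $r\ge m^d$, then $\Gamma_r^{\rm pool}\asymp g+g^{2q+1}\lambda^q$. If in addition $d$ is odd, $\Gamma_r^{\rm sel}$ has the same rate.*

*Proof.* Parts (a) and (b) are proved in Appendices A.5 and A.3. Part (c) follows from them, from (1), and from $\Gamma_r^{\rm pool}\le\Gamma_r^{\rm sel}$. $\square$

**Theorem 2** (Short lists). *Fix $d\ge2$. For $1\le r\le m^{d-1}$,*

$$\Gamma_r^{\rm sel}\asymp g+\frac{g^dm^{d-1}}{\sqrt r}.$$

*The upper bound holds for the average of $\bar C^\sigma/R_{\rm act}$ over a suitable list. For every list, the lower bound holds for $\min_\sigma C_2^\sigma/R_{\max}$ on a lossless witness.*

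*Proof.* See Appendices A.3 and A.6. $\square$

**Corollary 1** (Orders needed for bounded overcharge). *For $d=2$, pooling any order equally with its reversal gives $\bar C^w\lesssim gR_{\rm act}$. For fixed $d\ge3$ and fixed $g$, each of $\Gamma_r^{\rm pool}$ and $\Gamma_r^{\rm sel}$ stays bounded as $n\to\infty$ if and only if $r=n^{\Omega(1)}$.*

*Proof.* The first claim is Lemma 1 with $d=2$. The second follows from Theorem 1(a,b). $\square$

**Corollary 2** (Cap threshold). *For each $d\ge2$ there are $c_d,c_d'>0$ such that the following holds for any fixed order.*

- *If $g\le c_dm^{-(d-1)/d}$, then $C_2\le R_{\max}$ on every instance in $\mathfrak M$ with action-independent transitions.*
- *If $c_d'm^{-(d-1)/d}\le g\le1$, then $C_2>R_{\max}$ on some lossless witness.*

*Proof.* All single orders are equivalent under relabeling. Apply Theorem 2 with $r=1$, together with (1). $\square$

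*Remark* 1 (Capping does not change the rates). Shrinking the nonconstant part of a witness's reward scales its certificates and $R_{\rm act}$ equally, and eventually makes the cap inactive. The rates for $\Gamma_r^{\rm sel}$ and $\Gamma_r^{\rm pool}$ therefore also hold for $R_{\max}\wedge C_2^w$.

## 6 Attribution from a List of Orders

The barrier comes from a statement about bounded polynomials. For an order $\sigma=(k_1,\dots,k_n)$, let $x^j\in\{\pm1\}^n$ equal $+1$ exactly on $k_1,\dots,k_j$. Define the vector of marginal contributions $D^\sigma F$ by

$$D^\sigma_{k_j}F=F(x^j)-F(x^{j-1}).$$

**Proposition 2** (A common witness). *Fix $q\ge1$. For every list of $r$ orders there is a polynomial $F:\{\pm1\}^n\to[-1,1]$ of degree at most $2q+1$ such that*

$$\Big\|\sum_\sigma w_\sigma D^\sigma F\Big\|_1\gtrsim\lambda^q$$

*for all distributions $w$ on the list.*

The proof is in Appendix A.5. The Shapley vector of $F$ is $\int_{-1}^1\nabla F(u\mathbf 1)\,du$ (G. Owen, 1972), which has bounded $\ell_1$ norm by (2) below. So for any fixed list of $n^{o(1)}$ permutations, the worst-case $\ell_1$ error of its Shapley estimates tends to infinity, already on bounded games of order three.

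## 7 Discussion, Limitations, and Scope

The lower bounds concern per-agent certificates whose list is fixed before the game. Weights may depend on the game, but not on the realized joint action. A uniformly random order has expected overcharge $O(gR_{\rm act})$ by (4) below, so every individual game has a good order. An audit that gives up per-agent attribution can also avoid the effect by clipping once per joint action.

The rates are worst-case and grow slowly, and we have not optimized the constants. They are consistent with the small-team experiments of ITVL.

Three gaps remain:

- For selection with long lists and even $d$, our exponents of $\lambda$ differ by $1/2$.
- We do not determine the selection rate for $m^{d-1}<r<m^d$.
- For $d\ge3$, we do not determine the pooled rate for $1<r<m^d$.

# A Proofs and Additional Details

Functions on a cube are identified with their multilinear extensions. The symbol $\circ$ denotes the coordinatewise product.

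## A.1 Reduction to homogeneous polynomials

Let $y_k^\sigma\in\mathbb R^n$ equal $+1$ on the predecessors of $k$, $-1$ on its successors, and $0$ at $k$. A *normalized family of degree $i$* consists of real homogeneous polynomials $G_1,\dots,G_n$ of degree $i$ such that $\sum_k|G_k(y)|\le1$ for all complex $y$ with $\|y\|_\infty\le1$. Taking the supremum over these families, put

$$Z_i(w)=\sup\ \mathbb E_{\sigma\sim w}\sum_k|G_k(y_k^\sigma)|.$$

In particular $Z_0(w)\le1$.

**Lemma 1** (Reduction). *Every instance in $\mathfrak M$ satisfies*

$$\bar C^w\le\mathbb E_{\sigma\sim w}\bar C^\sigma\lesssim R_{\rm act}\sum_{i=0}^{d-1}g^{i+1}Z_i(w).$$

*If $d$ is even and $w$ is invariant under reversal, the term $i=d-1$ can be omitted from the bound on $\bar C^w$.*

*Proof.* The first inequality is the triangle inequality. For the second, fix $(t,s)$ and rescale $Q_t(s,\cdot)$ to have range $[0,1]$. Draw every agent's fallback action in advance and condition on these draws. The action value is now a multilinear polynomial $f(x)$ of degree at most $d$ in the independent failure indicators $x$. It maps $[0,1]^n$ into $[0,1]$.

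We first show that

$$\sum_k|\partial_kf(z)|\lesssim1\qquad(z\in\mathbb C^n,\ \|z\|_\infty\le2).\tag{2}$$

If $\|z\|_\infty\le3$, write $z=\frac12\mathbf1+u+\mathrm iv$ with $u,v$ real. The bivariate polynomial $f(\frac12\mathbf1+\alpha u+\alpha'v)$ has degree at most $d$ and is bounded by $1$ for real $|\alpha|,|\alpha'|\le1/14$. Equivalence of norms on this finite-dimensional space gives $|f(z)|\lesssim1$. Cauchy's estimate, in a direction with suitable unimodular entries, gives (2).

Let $\bar g=\mathbb Ex$ and $\xi=x-\bar g$. Split

$$\partial_kf\big(\xi+\bar g\circ(\mathbf1+y)/2\big)=\sum_{i=0}^{d-1}G_{k,i}(y)$$

into homogeneous parts. The argument has sup norm at most $2$ when $\|y\|_\infty\le1/g$. So (2) and Cauchy's formula give $\sum_k|G_{k,i}(y)|\lesssim g^i$ for $\|y\|_\infty\le1$, uniformly in $x$.

Let $P$ be the set of predecessors of $k$. At $y=y_k^\sigma$, the argument equals $x_j$ on $P$ and the mean-zero variable $\xi_j$ on the successors. Coordinate $k$ is irrelevant. By multilinearity,

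$$\Delta_k^\sigma=-x_k\,\partial_kf(x\circ\mathbf1_P)=-x_k\sum_i\mathbb E\big[G_{k,i}(y_k^\sigma)\mid x_P\big].$$

The variable $x_k$ is independent of $x_P$ and has mean at most $g$. Hence $\mathbb E|\Delta_k^\sigma|\le g\sum_i\mathbb E|G_{k,i}(y_k^\sigma)|$. Sum over $k$, average over $\sigma$, and undo the conditioning and rescaling.

The top part $G_{k,d-1}$ does not depend on $x$, and it is odd when $d$ is even. Reversal negates $y_k^\sigma$, so this part cancels from the pooled increment. $\square$

## A.2 A branching-walk estimate

After adding dummy agents, identify the agents with the leaves $[B]^T$ of a tree. Let $I_\ell(k)$ be the set of leaves that share the first $\ell$ digits of $k$. Fix patterns $\zeta_1,\dots,\zeta_T\in\{\pm1\}^B$. Let $z_{k,\ell}$ be the vector equal to $\zeta_\ell(j_\ell)$ at each leaf $j\in I_{\ell-1}(k)\setminus I_\ell(k)$, and zero elsewhere.

For a normalized family of degree $i\le d-1$, expand

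$$G_k\Big(\sum_\ell\eta_\ell z_{k,\ell}\Big)=\sum_{|\alpha|=i}c_{k,\alpha}\eta^\alpha.$$

Each multi-index has a unique form $\alpha=2\gamma+\mathbf1_S$ with $S\subseteq[T]$.

**Lemma 2** (Coefficient bound). *For each $\gamma$ with $j=i-2|\gamma|\ge0$,*

$$\sum_k\Big(\sum_{|S|=j}c_{k,2\gamma+\mathbf1_S}^2\Big)^{1/2}\lesssim T^{j/2}.$$

*Proof.* Put $\beta_\ell=1$ on the support of $\gamma$ and $\beta_\ell=T^{-1/2}$ elsewhere. Then $\sum_\ell\beta_\ell^2\le d$. Let $R=2^d\sqrt{2d}$.

Give each node $v$ two uniform unit complex numbers $\omega_v,\omega'_v$, all independent. Set $Y=0$ at the root. For a child $v'=(v,b)$ at depth $\ell$, set

$$Y_{v'}=Y_v+\mathbf1\{|Y_v|\le R\}\,\beta_\ell\big(\omega_v\zeta_\ell(b)+\omega'_{v'}\big).$$

The vector $y$ of leaf values has sup norm at most $R+2$. Therefore $\sum_k\mathbb E|G_k(y)|\le(R+2)^i$.

Fix $k$. Let $\omega_\ell,\omega'_\ell$ be the two phases used at step $\ell$ of the path to $k$, and put $s_\ell=\omega_\ell\zeta_\ell(k_\ell)+\omega'_\ell$. Let $\mathcal E$ be the event that every partial sum of $\sum_\ell\beta_\ell s_\ell$ has modulus at most $R$. Kolmogorov's inequality gives $\mathbb P(\mathcal E^c)\le2d/R^2=4^{-d}$.

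Condition on these $2T$ phases, and integrate out all others from the deepest level upward. At each level, the argument of $G_k$ is affine in the phases being integrated. The mean of a polynomial over a torus is its value at zero, so integration deletes those terms. On $\mathcal E$, the conditional mean of $G_k(y)$ is therefore

$$p_k(\omega,\omega')=G_k\Big(\sum_\ell\beta_\ell\big[\omega_\ell z_{k,\ell}+s_\ell\mathbf1_{I_\ell(k)}\big]\Big).$$

A homogeneous polynomial $p$ of degree $i$ on a torus satisfies $\|p\|_2\le2^{i/2}\|p\|_1$ (Bayart, 2002). By Jensen and Cauchy–Schwarz,

$$\mathbb E|G_k(y)|\ge\mathbb E[\mathbf1_{\mathcal E}|p_k|]\ge\|p_k\|_1-2^{-d}\|p_k\|_2\ge2^{-d}\|p_k\|_2.$$

Thus $\sum_k\|p_k\|_2\lesssim1$.

Substituting $\omega'_\ell=-\zeta_\ell(k_\ell)\omega_\ell$ turns $p_k$ into $\sum_\alpha c_{k,\alpha}\beta^\alpha\omega^\alpha$. At most $2^i$ monomials merge into any one monomial, so $\sum_\alpha(c_{k,\alpha}\beta^\alpha)^2\le2^i\|p_k\|_2^2$. Finally, $\beta^{2\gamma+\mathbf1_S}\ge T^{-j/2}$. $\square$

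Suppose a random $\eta\in\{\pm1\}^T$ satisfies

$$\mathbb E\Big|\sum_{|S|=j}c_S\prod_{\ell\in S}\eta_\ell\Big|\le\theta_j\|c\|_2$$

for all real $c$. There are at most $T^{(i-j)/2}$ multi-indices $\gamma$ with $2|\gamma|=i-j$. The triangle inequality and Lemma 2 give

$$\mathbb E\sum_k\Big|G_k\Big(\sum_\ell\eta_\ell z_{k,\ell}\Big)\Big|\lesssim T^{i/2}\max_{j\le i}\theta_j.\tag{3}$$

## A.3 Upper bounds

A *tree order* applies a permutation $\pi_\ell$ of $[B]$ to digit $\ell$, for each $\ell$, and sorts the leaves lexicographically.

*Proof of Theorem 1(b).* First take the $\pi_\ell$ independent and uniform, and call the resulting law $w_0$.

Generate $\pi_\ell$ by sorting independent uniform labels. Given the label $U$ of digit $k_\ell$, the other digits precede it independently with probability $U$. Accordingly, draw each pattern $\zeta_\ell$ independently by choosing a uniform $U$ and then $B$ independent signs of mean $2U-1$. This law does not depend on $k$, and it is invariant under negating any $\zeta_\ell$. So for each $k$, the vector $y_k^\sigma$ has the law of $\sum_\ell\eta_\ell z_{k,\ell}$, with independent uniform signs $\eta_\ell$.

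Apply (3) conditionally on $\zeta$, with $\theta_j=1$:

$$Z_i(w_0)\lesssim T^{i/2}.\tag{4}$$

The case $B=n$, $T=1$ is a uniformly random order.

We now reduce the support using the following result (Talagrand, 1990; Cohen & Peng, 2015). Given a probability measure on a finite set and a space of real functions of dimension at most $D$, there is a nonnegative measure on $O(D\log2D)$ points that preserves all their $L_1$ norms within a factor $2$.

Every function $\sigma\mapsto G_k(y_k^\sigma)$ is a polynomial of degree at most $d-1$ in the $T\binom B2$ comparison bits of the $\pi_\ell$. These polynomials include the constants and span a space of dimension at most $D=(TB^2)^{d-1}$. Apply the result, normalize the measure, and average it with its reversal. Since $|G_k(-y)|=|G_k(y)|$, the resulting distribution satisfies $Z_i(w)\le4Z_i(w_0)$.

Choose $B=\lfloor r^{1/(8d^2)}\rfloor$ and $T=\lceil\log_Bn\rceil$. For $r$ above a constant depending on $d$, we have $B\ge2$, $T\le m$ and $T\lesssim1+\lambda$. Because $m\le r^{1/d}$, the support has size

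$$O(D\log2D)\lesssim(mB^2)^{d-1/2}\le r^{1-1/(4d)},$$

which is at most $r$ for large $r$. Lemma 1 gives both claimed bounds, since a finite geometric sum is comparable to its first and last terms.

If $r$ is bounded, then so is $n$. Any one order then has $\bar C^\sigma\le ngR_{\rm act}\lesssim gR_{\rm act}$. $\square$

*Proof of the upper bound in Theorem 2.* Take $B=2$, $T=m$ and $\zeta_\ell=(1,-1)$. Tree orders now correspond to vectors $\eta\in\{\pm1\}^m$, with $y_k^\sigma=\sum_\ell\eta_\ell z_{k,\ell}$.

Draw $\eta^1,\dots,\eta^r$ independently and uniformly. Let $\phi_j(\eta)=(\prod_{\ell\in S}\eta_\ell)_{|S|=j}$. Symmetrization and the Rademacher contraction inequality give, with independent signs $\epsilon_s$,

$$\mathbb E\sup_{\|c\|_2\le1}\frac1r\sum_s|\langle c,\phi_j(\eta^s)\rangle|\le1+\frac2r\,\mathbb E\Big\|\sum_s\epsilon_s\phi_j(\eta^s)\Big\|_2\le1+2\sqrt{m^j/r}.$$

By Markov's inequality, some list satisfies these bounds for all $j\le d-1$, up to a factor $2d$. Let $w$ be uniform on it. By (3),

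$$Z_i(w)\lesssim m^{i/2}+m^i/\sqrt r\le2\big(m\,r^{-1/(2d-2)}\big)^i,$$

where the last step uses $r\le m^{d-1}$. Apply Lemma 1. $\square$

## A.4 Lossless witnesses

**Lemma 3** (Embedding). *Let $n'=\lfloor n/2\rfloor$, and let $F:\{\pm1\}^{n'}\to[-1,1]$ have degree at most $e\le d$. There is a lossless witness such that, for every $w$,*

$$C_2^w\ge\frac18\Big(\frac g4\Big)^e\Big\|\sum_\sigma w_\sigma D^\sigma F\Big\|_1R_{\max},$$

*where the orders on the right are restricted to the first $n'$ agents.*

*Proof.* For $a\in\{0,1\}^{n'}$ put $\tilde F(a)=(g/4)^eF(2a/g-\mathbf1)$. The polynomial $u\mapsto F(u(a-\frac g2\mathbf1))$ is bounded by $1$ on $[-1,1]$. Chebyshev's extremal inequality bounds it by $(2u)^e$ for $u\ge1$. Taking $u=2/g$ gives $|\tilde F|\le1$.

Use reference action $0$ and fallback action $1$. Let $a',a''$ be the actions of the first and second groups of $n'$ agents. At every step, pay

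$$\tfrac12+\tfrac14\big(\tilde F(a')-\tilde F(a'')\big).$$

Both policies earn $1/2$ per step in expectation. So $L=0$ and $C_2^w=\bar C^w/2$.

The variable $2a_j/g-1$ has mean $1$ under the controller and equals $-1$ at the reference. By multilinearity, $\mathbb E\Delta_k^\sigma=-\frac14(g/4)^eD_k^\sigma F$ for $k\le n'$. Jensen's inequality finishes the proof. $\square$

Taking $F(x)=x_1$ gives $C_2^w\ge gR_{\max}/16$. This supplies the term $g$ in both lower bounds, and it settles them when $n$ is bounded. It remains to supply the second terms, since we may use the better of two witnesses.

## A.5 The barrier for every list

Call a map $h:\{\pm1\}^n\to\mathbb R^n$ *$K$-regular* if

$$\|h(x)\|_2\le1,\qquad\|h(x)\|_\infty\le Kn^{-1/2},\qquad\|h(x)-h(x')\|_\infty\le Kn^{-3/2}$$

whenever $x,x'$ differ in one coordinate. With the notation of Section 6, define the positive semidefinite form

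$$\langle h,h'\rangle_\sigma=\sum_{j=1}^nh(x^{j-1})_{k_j}\,h'(x^{j-1})_{k_j}.$$

Thus $\langle h,h\rangle_\sigma$ is the total weight that $h$ places on the agent about to be processed.

**Lemma 4** (Simultaneous amplification). *Let $\mathcal O$ be a list of $r$ orders, and let $K,T$ be positive integers. Put $\rho=2^{17}r$ and $M=2^{12}K^2\rho^{T+1}$, and assume $8M^3\le n$. Suppose $h$ is $K$-regular and $\langle h,h\rangle_\sigma\ge1$ for all $\sigma\in\mathcal O$. Then there is an $M^6$-regular map $h'$ with $\deg h'\le\deg h+2$ and*

$$\langle h,h'\rangle_\sigma\ge\frac T{16}\langle h,h\rangle_\sigma\qquad\text{for all }\sigma\in\mathcal O.$$

*Proof.* Along a given order, write

$$h_j=h(x^j),\quad X_j=\operatorname{diag}(x^j),\quad v_j=X_jh_j,\quad c_j=h_{j-1}(k_j),\quad A=\sum_jc_j^2\ge1.$$

Regularity gives $\|h_j-h_{j-1}\|_2\le K/n$. Let $\delta_k$ be the $k$th basis vector.

**Step 1: common filters.** For $0\le\ell\le T+1$, put $M_\ell=2^{12}K^2\rho^\ell$. Define the increasing clock

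$$\tau_j=\frac jn+\frac1A\sum_{i\le j}c_i^2\in[0,2].$$

Group the indices $0,\dots,n$ by the value of $\lfloor M_\ell\tau_j\rfloor$. There are at most $3M_\ell$ groups. From each group, keep the vector $v_{j'}$ at its first index $j'$. An index kept at level $\ell$ is also kept at level $\ell+1$.

If $j$ lies in the group of $j'$, then $j-j'\le n/M_\ell$ and $\sum_{j'<i\le j}c_i^2\le A/M_\ell$. Write

$$v_j-v_{j'}=X_j(h_j-h_{j'})+(X_j-X_{j'})h_{j'}.$$

The first term has norm at most $K/M_\ell$. The second has entries $2h_{j'}(k_i)$ for $j'<i\le j$, and $|h_{j'}(k_i)-c_i|\le K/(M_\ell\sqrt n)$. Hence

$$\|v_j-v_{j'}\|_2\le2\sqrt{A/M_\ell}+3K/M_\ell\le3\sqrt{A/M_\ell}.$$

Let $\Sigma_\ell$ be the sum of $vv^\top$ over the vectors kept at level $\ell$, for all orders together. Set

$$\Pi_\ell=I-(I+M\Sigma_\ell)^{-1}.$$

Then $0\preceq\Pi_0\preceq\dots\preceq\Pi_{T+1}\preceq I$. The rank of $\Pi_\ell$ is at most $3rM_\ell$, and $\Pi_\ell\preceq M\Sigma_\ell$. Therefore

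$$\operatorname{tr}\Pi_\ell\le3rM_\ell,\qquad\|\Pi_\ell\delta_k\|_2^2\le\Pi_\ell(k,k)\le\frac{3rK^2M^2}n\le\frac{M^3}n\le\frac18.\tag{5}$$

A kept vector satisfies $\|(I-\Pi_\ell)v\|_2^2\le v^\top(I+Mvv^\top)^{-1}v\le1/M$. So for every order and every $j$,

$$\|(I-\Pi_\ell)v_j\|_2\le4\sqrt{A/M_\ell}.\tag{6}$$

Fix an order and define

$$N(\ell,\ell')=\sum_jc_j\,\big[\Pi_\ell X_{j-1}(I-\Pi_{\ell'})v_{j-1}\big](k_j).$$

**Step 2: each scale contributes.** We show that $N(\ell,\ell)\ge A/8$. Put $\Pi=\Pi_\ell$, $e_j=(I-\Pi)v_j$ and $\Phi_j=e_j^\top X_je_j$.

At step $j$, abbreviate $k=k_j$, $c=c_j$ and $\mu=e_{j-1}(k)+c$. First flip coordinate $k$ from $-1$ to $+1$ while holding $h$ fixed. The residual becomes

$$e'=(I-\Pi)X_jh_{j-1}=e_{j-1}+2c\delta_k-2c\Pi\delta_k.$$

Expanding gives

$$\begin{aligned}e'^\top X_je'-\Phi_{j-1}={}&2\mu^2+2c^2-4c\,[\Pi X_{j-1}e_{j-1}](k)\\&-8c\mu\,\Pi(k,k)+4c^2(\Pi\delta_k)^\top X_j\Pi\delta_k.\end{aligned}$$

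By (5), the last two terms have absolute values at most $(c^2+\mu^2)/2$ and $c^2/2$. Thus

$$e'^\top X_je'-\Phi_{j-1}\ge c^2-4c\,[\Pi X_{j-1}e_{j-1}](k).$$

Now update $h$. Since $\|e'-e_j\|_2\le K/n$, (6) gives

$$|\Phi_j-e'^\top X_je'|\le\frac Kn\Big(8\sqrt{A/M_\ell}+\frac Kn\Big).$$

Also $|\Phi_0|,|\Phi_n|\le16A/M_\ell$. Sum over $j$, using $n\ge M_\ell\ge2^{12}K^2$ and $A\ge1$:

$$4N(\ell,\ell)\ge A-\frac{32A}{M_\ell}-8K\sqrt{\frac A{M_\ell}}-\frac{K^2}n\ge\frac A2.$$

**Step 3: combining the scales.** For $\ell<\ell'$, Cauchy–Schwarz with (5) and (6) gives

$$|N(\ell,\ell')|\le4\sqrt{A/M_{\ell'}}\sqrt{A\operatorname{tr}\Pi_\ell}\le4A\sqrt{3r/\rho}\le A/48.$$

Let $E_\ell=\Pi_\ell-\Pi_{\ell-1}$. With $X=\operatorname{diag}(x)$, define

$$h'(x)=\sum_{\ell=1}^TE_\ell XE_{\ell+1}Xh(x).$$

Its degree is at most $\deg h+2$. Term $\ell$ contributes to $\langle h,h'\rangle_\sigma$ the amount

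$$N(\ell,\ell)-N(\ell,\ell+1)-N(\ell-1,\ell)+N(\ell-1,\ell+1)\ge\frac A8-\frac{3A}{48}=\frac A{16}.$$

**Step 4: regularity.** The $E_\ell$ are positive semidefinite and sum to at most $I$, so $\sum_\ell E_\ell^2\preceq I$. For any unit vector $u$,

$$|u^\top h'(x)|\le\sum_\ell\|E_\ell u\|_2\,\|E_{\ell+1}Xh(x)\|_2\le1.$$

Put $\kappa=M^3$. By (5), the entries of $E_\ell$ have absolute value at most $\kappa/n$, and its rows have norm at most $\sqrt{\kappa/n}$. Hence $\|h'(x)\|_\infty\le T\sqrt{\kappa/n}$.

Let $b(x)=E_{\ell+1}Xh(x)$, so that $\|b(x)\|_\infty\le\sqrt{\kappa/n}$. Flipping one coordinate changes $b$ in Euclidean norm by at most $K/n+2K\sqrt\kappa/n\le3\kappa/n$. It therefore changes $E_\ell Xb(x)$ in sup norm by at most

$$\sqrt{\kappa/n}\cdot\frac{3\kappa}n+2\sqrt{\kappa/n}\cdot\frac\kappa n=5(\kappa/n)^{3/2}.$$

Since $5T\kappa^{3/2}\le M^6$, the map $h'$ is $M^6$-regular. $\square$

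*Proof of Proposition 2.* Let $T$ be the largest integer with $\rho^{(T+2)18^q}\le n^{1/8}$. Then $T+3\gtrsim\lambda$. If $T<32$, then $\lambda$ is bounded and $F=x_1$ suffices. Assume $T\ge32$. In particular $r\le n$ and $n>64$.

The constant map $h^{(0)}=n^{-1/2}\mathbf1$ is $1$-regular and has $\langle h^{(0)},h^{(0)}\rangle_\sigma=1$. Apply Lemma 4 repeatedly to obtain $h^{(i)}$ for $i\le\lceil q/2\rceil$. The regularity parameters obey $K_{i+1}\le(K_i^2\rho^{T+2})^6$, so

$$K_i\le\rho^{(T+2)18^i}\le K:=n^{1/8}.$$

This also verifies $8M^3\le M^6\le n$ at each application. By Cauchy–Schwarz and induction,

$$\langle h^{(i)},h^{(i)}\rangle_\sigma\ge(T/16)^{2i},\qquad\langle h^{(i)},h^{(i+1)}\rangle_\sigma\ge(T/16)^{2i+1}.$$

Set $G_k(x)=h^{(\lfloor q/2\rfloor)}(x)_k\,h^{(\lceil q/2\rceil)}(x)_k$. These polynomials have degree at most $2q$, and $\sum_k|G_k(x)|\le1$. One flip changes each of them by at most $2K^2/n^2$. Along every order on the list, $\sum_jG_{k_j}(x^{j-1})\ge(T/16)^q$.

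For independent uniform signs $\epsilon_k$, put $F(x)=\sum_k\epsilon_kx_kG_k(x)$. Then $|F|\le1$ and $\deg F\le2q+1$. Consider

$$W_\sigma=\sum_k\epsilon_kD_k^\sigma F=\sum_{k,i}\epsilon_k\epsilon_i\,D_k^\sigma(x_iG_i).$$

The diagonal part is

$$\sum_j\big(G_{k_j}(x^{j-1})+G_{k_j}(x^j)\big)\ge2(T/16)^q-1.$$

Each off-diagonal coefficient has absolute value at most $2K^2/n^2$. The off-diagonal part thus has mean zero and variance at most $8K^4/n^2$. By Chebyshev's inequality, the probability that it exceeds $1$ in absolute value for some order is at most $8rK^4/n^2\le8/\sqrt n<1$.

Hence one choice of signs gives $W_\sigma\ge2(T/16)^q-2\ge(T/16)^q$ for the whole list. For every $w$,

$$\Big\|\sum_\sigma w_\sigma D^\sigma F\Big\|_1\ge\sum_\sigma w_\sigma W_\sigma\ge(T/16)^q\gtrsim\lambda^q.\qquad\square$$

*Proof of Theorem 1(a).* If $q=0$ or $n$ is bounded, Appendix A.4 already gives the result. Otherwise apply Proposition 2 to the list restricted to the first $\lfloor n/2\rfloor$ agents, and then Lemma 3 with $e=2q+1$. $\square$

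## A.6 The lower bound for short lists

Put $p=d-1$ and $\theta=(\ln n)^p/\sqrt r$. By Appendix A.4, it suffices to prove the following for large $n$ and $r\le n^{1/4}$: for every list of $r$ orders, some $F$ of degree at most $d$ has $|F|\lesssim1$ and $\|D^\sigma F\|_1\ge\theta$ for all orders on the list.

Let $\operatorname{pos}_\sigma(k)$ be the position of $k$ in $\sigma$, and set

$$(\mathcal H_\sigma x)_k=\sum_{i\ne k}\frac{x_i}{\operatorname{pos}_\sigma(k)-\operatorname{pos}_\sigma(i)},\qquad F_{k,\sigma}(x)=\frac{x_k(\mathcal H_\sigma x)_k^p}{n\sqrt r}.$$

Let $F=\sum_{k,\sigma}\epsilon_{k,\sigma}F_{k,\sigma}$, with independent uniform signs.

**Boundedness.** The discrete Hilbert transform is bounded on $\ell_s(\mathbb Z)$ for $1<s<\infty$ (Riesz, 1928). With $s=2p$, this gives $\sum_{k,\sigma}F_{k,\sigma}(x)^2\le\kappa_d/n$ on the cube, for a constant $\kappa_d$. By Hoeffding's inequality and a union bound, $|F|\le2\sqrt{\kappa_d}$ everywhere, except with probability $2^{n+1}e^{-2n}$.

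**Variation.** Fix $\sigma$. At both $x^{j-1}$ and $x^j$,

$$(\mathcal H_\sigma x)_{k_j}=\sum_{i=1}^{j-1}\frac1i+\sum_{i=1}^{n-j}\frac1i\ge\ln n.$$

So $W_\sigma=\sum_k\epsilon_{k,\sigma}D_k^\sigma F$ has mean at least $2\theta$.

For any order $\tau$, the coefficients of $(\mathcal H_\tau x)_i$ have absolute sum at most $2(1+\ln n)$. Each coordinate flips once along $\sigma$, so $\|D^\sigma F_{i,\tau}\|_1\lesssim\theta/n$. The variance of the quadratic form $W_\sigma$ is therefore at most

$$2\sum_{i,\tau}\|D^\sigma F_{i,\tau}\|_2^2\lesssim r\theta^2/n.$$

By Chebyshev's inequality, $W_\sigma\ge\theta$ for the whole list, except with probability $O(r^2/n)$.

For large $n$, some choice of signs satisfies both conclusions. Since $\|D^\sigma F\|_1\ge W_\sigma$, this completes the proof of Theorem 2. $\square$
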